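# OPTIMAL CONTROL OF LINEAR STOCHASTIC SYSTEMS WITH ALMOST SURE NONREGULAR MIXED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

Abstract: The multiplier rule of de Pinho, Ferreira and Fontes for nonregular mixed constraints is extended to linear Itô systems with bounded random coefficients, convex expected costs and affine mixed constraints imposed almost surely. No rank or activity hypothesis is made. We assume a pathwise condition of Slater type, with no uniform margin. The costate is a semimartingale, and no finitely additive multipliers occur. For convex problems the conditions in normal form are also sufficient. If the constraint matrices are constant, the bounds are continuous and a recourse condition holds, the random measures are carried by the contact sets of the implied state constraints. An example shows that this can fail without recourse.

Keywords: Optimal control, mixed constraints, stochastic maximum principle, random measures.

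## 1. INTRODUCTION

Our subject is the problem

$$
(SL)\begin{cases}
\text{Minimize } l(x(0),\mathbb Ex(1))+\mathbb E\Big[h(x(1))+\displaystyle\int_0^1\Lambda(t,x,u)\,dt\Big]\\
\text{subject to}\\
dx=(Ax+Bu)\,dt+\sum_{a=1}^d(F_ax+G_au)\,dW_a\\
Dx+Eu\le c\quad \text{for a.e. }(t,\omega)\\
(x(0),\mathbb Ex(1))\in C.
\end{cases}
$$

Here $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^k$, $c(t)\in\mathbb R^m$, and $W$ is a $d$-dimensional Brownian motion. Controls are nonanticipative, and all the matrices may depend on $(t,\omega)$.

Without randomness, with $h=\Lambda=0$, $c=0$ and constant $D$, $E$, this is the problem of de Pinho, Ferreira and Fontes (n.d.). Their main theorem, called Theorem PFF below, assumes that $A$ and $B$ are integrable, that every constraint is active almost everywhere, and that

$$
D=\begin{bmatrix}D_e\\ D_s\end{bmatrix},\qquad E=\begin{bmatrix}E_e\\ -QE_e\end{bmatrix},\qquad E_e\text{ onto}. \tag{1}
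$$

It gives Fritz John conditions for a weak minimizer. These involve a costate of bounded variation, an integrable multiplier for the first block of constraints, and nonnegative measures for the state constraints $\tilde Dx\le0$, where $\tilde D=QD_e+D_s$.

Much more is known in the deterministic case. Smooth nonlinear problems are covered by the theory of Dubovitskii and Milyutin, presented in (Dmitruk and Osmolovskii, 2022), and, with finitely additive multipliers, by (Becerril and de Pinho, 2021). Convex problems have costates of bounded variation under Slater conditions (Rockafellar, 1972; Becerril and Hermosilla, 2022). Nondegeneracy is studied in (Becerril and Cortez, 2026). In that setting a finitely additive multiplier acts on continuous arcs as a Radon measure, because $[0,1]$ is compact. This argument is not available in the variable $\omega$.

Convex duality for stochastic control goes back to (Bismut, 1973). State constraints in expectation are treated in (Frankowska *et al.*, 2019). Almost sure bounds on a scalar wealth process are treated in (El Karoui and Jeanblanc-Picqué, 1998) and, with multipliers in the dual of $L^\infty$, in (Zhu and Heunis, 2017). For an approach to pathwise constraints through abstract Fritz John conditions, see (Bo *et al.*, 2024).

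The work closest to ours is (Rockafellar and Wets, 1976; 1978), in discrete time. It relates singular multipliers to constraints induced by the future, and obtains integrable multipliers from uniform strict feasibility and relatively complete recourse.

We prove two multiplier rules in continuous time, with control in the diffusion and a filtration that need not be Brownian.

- Theorem 3.1 assumes that the feasible trajectories never collapse into a hyperplane. It yields a function multiplier for the mixed constraints and a predictable random measure, normal to the set of states that have a feasible continuation.
- Theorem 3.2 assumes constant $D$ and $E$, continuous $c$, pathwise strict feasibility of the implied state constraints, and either recourse or absence of randomness. It gives the measure the explicit form that it has in Theorem PFF.

We know of no earlier results of this kind for (SL). The deterministic special case, from which Theorem PFF is recovered, is not claimed as new. The notion of recourse is taken from Rockafellar and Wets. Passing to a supermartingale limit through convex combinations at rational times is a device of (Föllmer and Kramkov, 1997) and (Kramkov and Schachermayer, 1999).

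Section 2 fixes the setting and lists the results we quote. Section 3 contains the theorems and two examples. The proofs occupy Section 4.

## 2. PRELIMINARIES

The abbreviation "a.e." refers to $dt\otimes P$. We write $N_C$ for the limiting normal cone and $\partial$ for the limiting subdifferential. For convex data these are the objects of convex analysis. The standing hypotheses are as follows.

**H1.** The filtration $(\mathcal F_t)_{t\in[0,1]}$ is complete and right continuous, $\mathcal F_0$ is trivial, and $L^2(\mathcal F_1)$ is separable. $W$ is an $(\mathcal F_t)$-Brownian motion, with $d=0$ allowed. The processes $A,B,F_a,G_a,D,E$ are progressive and bounded, and $c$ is progressive.

**H2.** $C$ is closed and $l$ is locally Lipschitz.

**H3.** $h(\omega,x)$ is $\mathcal F_1$-measurable and convex in $x$. $\Lambda(t,\omega,x,u)$ is progressive and convex in $(x,u)$. Moreover $|h|\le\kappa_0+\kappa|x|^2$ and $|\Lambda|\le\kappa_1+\kappa|(x,u)|^2$, with $\kappa$ constant, $\kappa_0\in L^1(P)$ and $\kappa_1\in L^1(dt\otimes P)$.

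The problem is *deterministic* if $\mathcal F_1$ is trivial, which forces $d=0$.

Let $\mathcal Z_s$ be the separable Hilbert space of solutions $w=(y,v)$ of the state equation on $[s,1]$, with $y(s)$ being $\mathcal F_s$-measurable, $v$ progressive and

$$\|w\|^2=\mathbb E|y(s)|^2+\mathbb E\int_s^1|v|^2dt<\infty .$$

The quantity $\mathbb E\sup_t|y(t)|^2$ is bounded by a multiple of $\|w\|^2$.

An element of $\mathcal Z_0$ is a *feasible process* if it satisfies the mixed constraints. It is *admissible* if it also satisfies the endpoint constraint. Local minimizers are understood in the norm of $\mathcal Z_0$. Minimizers over a uniform tube are included, since a box around the minimizer can be added to the mixed constraints.

Fix an admissible process $(\bar x,\bar u)$ and set

$$\bar e=(\bar x(0),\mathbb E\bar x(1)),\qquad b=c-D\bar x-E\bar u\ge0,$$
$$K(t)=\{(\zeta,\upsilon):D(t)\zeta+E(t)\upsilon\le b(t)\}.$$

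Let $\mathcal K$ be the set of $w\in\mathcal Z_0$ with $w(t)\in K(t)$ a.e.

A *test variation* is an element $w\in\mathcal Z_s$, with $s\in[0,1)$ rational, such that $w(t)\in K(t)$ a.e. on the interval $I_w=[s,1]$. In the deterministic case we also allow $I_w=[s,s')$, with $s'\in(s,1]$ rational. We put $I'_w=I_w\setminus\{s\}$ if $s>0$, and $I_w'=I_w$ if $s=0$.

We use the following known results.

**Theorem 2.1.** (Komlós, 1967) A bounded sequence in $L^1(P)$ has a subsequence such that the Cesàro means of every further subsequence converge almost surely to one integrable limit.

**Theorem 2.2.**

a. (Revuz and Yor, 1999, Section II.2) A nonnegative supermartingale indexed by the rationals of $[s,1]$, $s$ rational, almost surely has finite one-sided limits everywhere. Its right limits, together with its value at $1$, form a càdlàg supermartingale whose value at $s$ does not exceed the original one.

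b. (Jacod and Shiryaev, 2003, Section I.4) A semimartingale $S$ is special if and only if $\sup_{\tau\le t}|S(\tau)-S(0)|$ is locally integrable. Being a special semimartingale is a local property. In that case $S-S(0)$ is uniquely the sum of a local martingale and a predictable process of finite variation, both starting at zero. A càdlàg supermartingale is special, and its predictable part is nonincreasing.

c. (Protter, 2005, Chapter V) Consider an affine Itô equation with progressive coefficients, pathwise integrable in the drift and pathwise square integrable in the diffusion. It has unique continuous solutions, and its fundamental matrix is invertible at all times.

d. (Kunita, 1990, Theorem 4.5.1) Suppose the coefficients of an Itô equation are progressive, vanish at the origin and are Lipschitz in the state with a deterministic constant. Then the solutions have a version that is jointly continuous in time and initial point and, almost surely, defines a homeomorphism of $\mathbb R^n$ at each time.

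**Theorem 2.3.**

a. (Rockafellar and Wets, 1998, Theorems 6.42 and 8.15) Let $z$ minimize a locally Lipschitz function $f$ on the intersection of closed sets $R,R'$ in a Euclidean space. Then there are $\lambda\in\{0,1\}$ and $\nu\in N_{R'}(z)$, with $\lambda+|\nu|>0$, such that $0\in\lambda\partial f(z)+\nu+N_R(z)$.

b. (Rockafellar, 1970, Corollary 23.8.1) If a convex polyhedron $R$ meets the relative interior of a convex set $R'$, then $N_{R\cap R'}=N_R+N_{R'}$ on $R\cap R'$.

c. (Yen, 1995) For a fixed matrix $E$, the point of least norm of $\{\upsilon:E\upsilon\le\beta\}$ is a Lipschitz function of $\beta$ on the set where this polyhedron is nonempty.

Measurable selections and subdifferentials of convex integral functionals are used as in (Rockafellar and Wets, 1998, Chapter 14).

## 3. MAIN RESULT

The general theorem needs one further hypothesis.

**SH1.** There is a sequence of feasible processes $(x^j,u^j)$ such that, almost surely, the vectors $x^j(t)-\bar x(t)$ span $\mathbb R^n$ for every $t\in[0,1]$.

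These processes need not satisfy the endpoint constraint. No uniformity in $\omega$ is required, and some mixed constraints may be active along all of them.

**Theorem 3.1.** Let $(\bar x,\bar u)$ be a local minimizer of (SL), and assume H1–H3 and SH1. Then there exist

- $\lambda\in\{0,1\}$ and $\xi=(\xi_0,\xi_1)\in\mathbb R^{2n}$;
- square integrable selections $h'\in\partial h(\bar x(1))$ and $(\Lambda_x,\Lambda_u)\in\partial\Lambda(t,\bar x,\bar u)$, respectively $\mathcal F_1$-measurable and progressive;
- progressive processes $r\ge0$ and $Z_1,\dots,Z_d$, with $\int_0^1(|D^Tr|+\sum_a|Z_a|^2)\,dt<\infty$ almost surely;
- a local martingale $M$ with $M(0)=0$ and $[M,W_a]=0$ for all $a$;
- a predictable càdlàg process $\Gamma$ of finite variation, with $\Gamma(0-)=0$;
- a càdlàg adapted process $\pi$,

such that

i. $\lambda+|\xi|>0$;

ii. for all $t\in[0,1]$,
$$
\begin{aligned}
\pi(t)={}&\xi_0-\int_0^t\Big(A^T\pi+\sum_aF_a^TZ_a-\lambda\Lambda_x-D^Tr\Big)d\tau\\
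&+\Gamma(t)+\sum_a\int_0^tZ_a\,dW_a+M(t);
\end{aligned}
$$

iii. $0=B^T\pi+\sum_aG_a^TZ_a-\lambda\Lambda_u-E^Tr$ and $r\cdot b=0$ a.e.;

iv. $-\pi(1)=\xi_1+\lambda h'$ and $\xi\in\lambda\partial l(\bar e)+N_C(\bar e)$;

v. for each test variation $w=(y,v)$, the measure $y\cdot d\Gamma$ is almost surely nonpositive on $I'_w$;

vi. for each feasible process $(x,u)$, the process $\pi\cdot(x-\bar x)$ is bounded below by a martingale.

Conversely, assume H1–H3 and let $l$ and $C$ be convex. Then an admissible process satisfying i–vi with $\lambda=1$ is a global minimizer.

Condition v says that $d\Gamma$ is normal to the set of states having a feasible continuation. We now make it explicit when $D$ and $E$ are constant and $c$ has continuous paths.

Choose finitely many generators of the cone $\{q\ge0:E^Tq=0\}$, and let $q_1,\dots,q_J$ be those with $D^Tq_j\ne0$. Set

$$\hat d_j=D^Tq_j,\qquad \hat c_j=q_j\cdot c,\qquad X(t)=\{x:\hat d_j\cdot x\le\hat c_j(t),\ j=1,\dots,J\}.$$

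The discarded generators satisfy $q\cdot c(t)\ge0$, because $(\bar x,\bar u)$ is feasible. By Farkas' lemma, $X(t)$ is therefore the set of $x$ for which $Dx+Eu\le c(t)$ has a solution $u$. By continuity, feasible trajectories lie in $X(t)$ at all times.

**SH2.** $D$ and $E$ are constant and $c$ has continuous paths. Some feasible process $(x^*,u^*)$ almost surely satisfies $x^*(t)\in\operatorname{int}X(t)$ for all $t\in[0,1]$.

**SH3.** Either the problem is deterministic or the following recourse condition holds. For every stopping time $\tau\le1$ and every $\chi\in L^2(\mathcal F_\tau)$ with $\chi\in X(\tau)$ almost surely, some square integrable progressive control makes the solution with $x(\tau)=\chi$ satisfy the mixed constraints on $[\tau,1]$.

Recourse does not require inward pointing velocities. For instance, it holds for $dx=u\,dW$, $x\ge0$, where the boundary cannot be left.

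**Theorem 3.2.** Let $(\bar x,\bar u)$ be a local minimizer of (SL), and assume H1–H3, SH2 and SH3. Then SH1 holds. The multipliers of Theorem 3.1 can be chosen so that, almost surely, $\int_0^1|r|\,dt<\infty$ and

$$
\Gamma(t)=\sum_{j=1}^J\hat d_j\,\mu_j([0,t]),\qquad
\operatorname{supp}\mu_j\subset\{t:\hat d_j\cdot\bar x(t)=\hat c_j(t)\}. \tag{2}
$$

Here the $\mu_j$ are finite nonnegative random measures on $[0,1]$ with predictable distribution functions. If $C=\{x^*(0)\}\times\mathbb R^n$, then $\lambda=1$.

Since (2) implies v, test variations disappear from the conclusions of Theorem 3.2.

*Recovery of Theorem PFF.* Assume its hypotheses. A change of time with density proportional to $1+|A|+|B|$ makes $A$ and $B$ bounded, and preserves both weak minimality and the form of the conclusions. On $(y,v)=(x-\bar x,u-\bar u)$ impose

$$D_ey+E_ev=0,\qquad \tilde Dy\le0,$$

together with a small box. By (1) these constraints imply the original ones, so zero is a minimizer. Near the origin, $X$ coincides with $\{\tilde D\zeta\le0\}$.

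Suppose some solution of the dynamics and of the equality, with bounded $v$, has $\tilde Dy<0$ on $[0,1]$. A small multiple of it satisfies SH2, so Theorem 3.2 applies, with $M=0$. Combine the two multipliers of the equality, and add to the measures the function multiplier of $\tilde Dy\le0$. This gives Theorem PFF.

If there is no such solution, separation in $C([0,1])$ gives a nonzero vector measure $\mu\ge0$ annihilating all the functions $\tilde Dy$. Let $E_e^+$ be a right inverse of $E_e$, and solve

$$d\pi=-(A^T\pi+D_e^Tr)\,dt+\tilde D^Td\mu,\qquad r=-(BE_e^+)^T\pi,\qquad\pi(1)=0 .$$

Integration by parts gives $\pi(0-)=0$ and $B^T\pi+E_e^Tr=0$. Thus Theorem PFF holds with $\lambda=0$, whatever $l$ and $C$ are. In that setting, strict feasibility excludes only a case in which the conclusion says nothing about optimality.

The first example shows that SH3 cannot be omitted, even under a uniform Slater condition.

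**Example 3.3.** Minimize $-\mathbb E\int_0^1x_1\,dt$, with free endpoints, subject to

$$dx_1=u\,dt,\qquad dx_2=x_2\,dW,\qquad x_1\le x_2,\qquad u\ge-1 .$$

For a feasible process and $0\le t<t+\delta\le1$,

$$x_1(t)-\delta\le x_1(t+\delta)\le x_2(t)\,e^{W(t+\delta)-W(t)-\delta/2}.$$

The exponential is independent of $\mathcal F_t$ and is arbitrarily small with positive probability. Hence $x_1(t)\le\delta$, and so $x_1\le0$. It follows that $\bar x_1=\bar u=0$, $\bar x_2=e^{W(t)-t/2}$ is optimal.

The process with state $(-1,\bar x_2)$ and control $0$ satisfies both constraints with margin at least $1$. Together with the process with state $(0,2\bar x_2)$, it also verifies SH1.

No constraint is ever active along the minimizer, so $r=0$. Conditions i and iv force $\lambda=1$, and iii forces $\pi_1=0$. Then ii gives $d\Gamma_1=dt$ on $(0,1)$, and (2) is impossible.

The second example shows that the measure may have to be singular and continuous. It also shows that the stochastic integral in ii need not be a martingale, so $Z$ cannot be required to lie in $L^2(dt\otimes P)$.

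**Example 3.4.** Let $d=3$ and $R(t)=|(1,0,0)+W(t)|^{-1}$. This is the classical positive local martingale that is bounded in $L^2$ and is not a martingale. Put $\beta=R-|W_1|$. With free endpoints, minimize

$$\beta(0)x(0)+\mathbb E\Big[-\beta(1)x(1)+\int_0^1\beta u_1\,dt\Big]$$

subject to $dx=u_1dt$ and $0\le u_2\le x$. The constraints have the form (1). SH2 holds with $x^*=1$, $u^*=0$, and SH3 holds with $u=0$.

For a feasible process, $Rx-\int_0^\cdot Ru_1\,dt$ is a local martingale with an integrable lower bound, hence a supermartingale. So the terms of the cost containing $R$ have a nonnegative sum. By Tanaka's formula, the other terms add up to $\mathbb E\int_0^1x\,dL\ge0$, where $L$ is the local time of $W_1$ at zero. Therefore the zero process is optimal.

Again $\lambda=1$, and iii forces $\pi=\beta$ and $r_1=r_2$. Condition ii then gives $r_2\,dt+d\mu=dL$. Hence $r=0$ and $d\mu=dL$. The local martingale part of $\pi$ is $R-1-\int\operatorname{sgn}(W_1)\,dW_1$, which is not a martingale.

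The theorems do not cover nonlinear dynamics. Outside the normal case in Theorem 3.2, they do not exclude $\lambda=0$.

## 4. PROOF OF MAIN RESULT

We first linearize the cost. We then construct the costate from approximate multipliers. The martingale parts of the approximations need not converge, so the pointwise conditions are derived afterwards, from the limit alone.

**Proposition 4.1.** There are $\lambda$, $\xi$, $h'$ and $(\Lambda_x,\Lambda_u)$ as in Theorem 3.1, satisfying i and the inclusion in iv, with the following property. If $\eta=\xi_1+\lambda h'$ and $\ell=\lambda(\Lambda_x,\Lambda_u)$, then

$$
\mathcal J(w):=\xi_0\cdot y(0)+\mathbb E\Big[\eta\cdot y(1)+\int_0^1\ell\cdot w\,dt\Big]\ge0\qquad\text{for all }w\in\mathcal K. \tag{3}
$$

**Proof.** Put $e(w)=(y(0),\mathbb Ey(1))$, and let $\Phi(w)$ be the second term of the cost at $(\bar x,\bar u)+w$. By H3, $\Phi$ is convex and continuous. The set

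$$R=\{(\bar e+e(w),\vartheta):w\in\mathcal K,\ \|w\|\le\varepsilon,\ \vartheta\ge\Phi(w)\}$$

is convex, and it is closed by weak compactness. For small $\varepsilon$, the point $(\bar e,\Phi(0))$ minimizes $l(e)+\vartheta$ on $R\cap(C\times\mathbb R)$.

Theorem 2.3a gives $\lambda$ and $\xi$, satisfying i and the inclusion in iv, such that $-(\xi,\lambda)$ is normal to $R$ at that point. So zero minimizes $\xi\cdot e(w)+\lambda\Phi(w)$ on $\mathcal K$ locally, and by convexity globally. The sum and chain rules for continuous convex integral functionals now give the selections and (3). □

From now on, $w^j=(y^j,v^j)=(x^j-\bar x,u^j-\bar u)\in\mathcal K$ are the variations given by SH1. Let $Y_N=[y^1\cdots y^N]$ and $V_N=[v^1\cdots v^N]$. Let $\tau_N$ be the first time at which the least eigenvalue of $Y_NY_N^T$ is at most $1/N$, with $\tau_N=1$ if there is none.

For almost every $\omega$, the open sets on which this eigenvalue exceeds $1/N$ increase to $[0,1]$. By compactness they equal $[0,1]$ for all large $N$. We only use $N$ for which they contain $0$, which is a deterministic requirement. On $[0,\tau_N]$ the right inverse

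$$Y_N^+=Y_N^T(Y_NY_N^T)^{-1}$$

is then a bounded continuous semimartingale.

**Proposition 4.2.** There is a special semimartingale $\pi$ satisfying $\pi(1)=-\eta$ and vi, with the following property. For every test variation $w$ starting at $s$, the predictable finite variation part of

$$U_w(t)=\pi(t)\cdot y(t)-\int_s^t\ell\cdot w\,d\tau$$

is nonincreasing on $I_w$. If $s=0$, then also $(\pi(0)-\xi_0)\cdot y(0)\le0$.

**Proof.** *Step 1: penalization.* Let $\hat w_i=(\hat y_i,\hat v_i)$ minimize over $\mathcal Z_0$ the strongly convex functional

$$\mathcal J(w)+\tfrac12\|w\|^2+\tfrac i2\,\mathbb E\int_0^1|(Dy+Ev-b)^+|^2dt .$$

The minimum is at most $0$. Hence $(\hat w_i)$ is bounded and its weak cluster points belong to $\mathcal K$. Since $\frac12\|\hat w_i\|^2\le-\mathcal J(\hat w_i)$, (3) gives $\|\hat w_i\|\to0$.

Set $r_i=i(D\hat y_i+E\hat v_i-b)^+$, which is square integrable. Stationarity reads

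$$
\mathcal J(w)+\mathbb E\int_0^1r_i\cdot(Dy+Ev)\,dt=-\langle\hat w_i,w\rangle,\qquad w\in\mathcal Z_0. \tag{4}
$$

We have $r_i\cdot b\le r_i\cdot(D\hat y_i+E\hat v_i)$. Taking $w=\hat w_i$ in (4) therefore gives

$$0\le\mathbb E\int_0^1r_i\cdot b\,dt\to0. \tag{5}$$

*Step 2: approximate costates.* For $w\in\mathcal Z_t$ consider the continuous linear functional

$$\mathbb E\Big[\eta\cdot y(1)+\int_t^1\big(\ell\cdot w+r_i\cdot(Dy+Ev)+\hat v_i\cdot v\big)d\tau\Big].$$

It vanishes if $y(t)=0$, by (4) applied to the extension of $w$ by zero. So it equals $-\mathbb E[\pi_i(t)\cdot y(t)]$ for a unique $\pi_i(t)\in L^2(\mathcal F_t)$. Clearly $\pi_i(1)=-\eta$, and (4) gives $\pi_i(0)=\xi_0+\hat y_i(0)\to\xi_0$.

Replacing $w$ by $1_Hw$, with $H\in\mathcal F_t$, we obtain for $w\in\mathcal Z_s$ and $t\ge s$

$$
\pi_i(t)\cdot y(t)+g_w(t)+\varepsilon_{i,w}(t)=\mathbb E\Big[\int_t^1r_i\cdot(b-Dy-Ev)\,d\tau\,\Big|\,\mathcal F_t\Big], \tag{6}
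$$

where

$$g_w(t)=\mathbb E\Big[\eta\cdot y(1)+\int_t^1\ell\cdot w\,d\tau\,\Big|\,\mathcal F_t\Big],$$
$$\varepsilon_{i,w}(t)=\mathbb E\Big[\int_t^1(r_i\cdot b+\hat v_i\cdot v)\,d\tau\,\Big|\,\mathcal F_t\Big].$$

We take $g_w$ càdlàg. By (5) and $\|\hat w_i\|\to0$, we have $\varepsilon_{i,w}(t)\to0$ in $L^1$. If $w$ is a test variation on $[s,1]$, the right side of (6) is a nonnegative supermartingale.

*Step 3: the limit at rational times.* For $w=w^j$, the initial values of these supermartingales are bounded in $i$. Hence $\pi_i(t)\cdot y^j(t)$ is bounded in $L^1$, for each $j$ and $t$.

Apply Theorem 2.1 with a diagonal argument, and replace $(\pi_i,r_i,\hat v_i)$ by the Cesàro means of the resulting subsequence. This preserves (6) and the convergences already obtained. Now $\pi_i(t)\cdot y^j(t)$ converges almost surely for all $j$ and all rational $t$. By SH1, $\pi_i(t)$ converges almost surely to an $\mathcal F_t$-measurable vector $p(t)$. We have $p(0)=\xi_0$ and $p(1)=-\eta$.

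For a test variation on $[s,1]$, put $S_w=p\cdot y+g_w$. Apply the conditional Fatou lemma to (6), along a subsequence on which the errors tend to zero almost surely. It gives

$$
0\le S_w(t'),\qquad\mathbb E[S_w(t')\mid\mathcal F_t]\le S_w(t)\qquad(s\le t\le t'\text{ rational}). \tag{7}
$$

*Step 4: regularization.* Each $S_{w^j}$ has a finite deterministic initial value, so it is a supermartingale. By Theorem 2.2a, $p\cdot y^j$ has finite one-sided limits along the rationals. So does $p$, since $p=(Y_N^+)^TY_N^Tp$ at all rational times once $N=N(\omega)$ is large.

Define $\pi(t)=p(t+)$ for $t<1$, and $\pi(1)=-\eta$. This process is càdlàg and adapted. The processes $\pi\cdot y^j+g_{w^j}$ are supermartingales, so $Y_N^T\pi$ is a special semimartingale. On $[0,\tau_N]$ we have $\pi=(Y_N^+)^TY_N^T\pi$. By Theorem 2.2b, $\pi$ is a special semimartingale.

Let $w$ be a test variation on $[s,1]$, and let $H=\{S_w(s)\le n'\}$ for an integer $n'$. By (7) and Theorem 2.2a, $1_H(\pi\cdot y+g_w)$ is a nonnegative supermartingale. Since $g_w+\int_s^\cdot\ell\cdot w\,d\tau$ is a martingale, $1_HU_w$ is a supermartingale. Letting $n'\to\infty$ proves the assertion about $U_w$.

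If $s=0$, Theorem 2.2a also gives $\pi(0)\cdot y(0)\le\xi_0\cdot y(0)$. Condition vi follows from

$$\pi(t)\cdot y(t)\ge-g_w(t)\ge-\mathbb E\Big[|\eta\cdot y(1)|+\int_0^1|\ell\cdot w|\,d\tau\,\Big|\,\mathcal F_t\Big].$$

It remains to treat $I_w=[s,s')$ in the deterministic case. There the right side of (6) is a nonincreasing function on $I_w$. This property passes to the limit at rational times, and then to right limits, which gives both assertions. □

Decompose $\pi$ as

$$d\pi=\varphi\,dt+d\Sigma+\sum_aZ_a\,dW_a+dM\qquad\text{on }(0,1].$$

Here $\varphi\,dt+d\Sigma$ is the pathwise Lebesgue decomposition of the predictable part, with $d\Sigma$ singular and $\Sigma(0)=0$. Computing $\varphi$ from left difference quotients shows that $\varphi$ and $\Sigma$ are predictable. The $Z_a$ come from the Kunita–Watanabe projection of the continuous local martingale part on $W$, so that $[M,W_a]=0$.

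Define $\rho=(\rho_x,\rho_u)$ by

$$
\rho_x=\varphi+A^T\pi+\sum_aF_a^TZ_a-\lambda\Lambda_x,\qquad
\rho_u=B^T\pi+\sum_aG_a^TZ_a-\lambda\Lambda_u .
$$

Pathwise, $\rho_x$ is integrable and $\rho_u$ is square integrable. Itô's formula gives

$$dU_w=\rho\cdot w\,dt+y\cdot d\Sigma+d(\text{local martingale}).$$

The first two measures are mutually singular. Proposition 4.2 therefore yields, for every test variation,

$$
\rho\cdot w\le0\ \text{ a.e. on }I_w,\qquad y\cdot d\Sigma\le0\ \text{ on }I_w\setminus\{s\}. \tag{8}
$$

The next result extends the first inequality to every control value allowed by the mixed constraints. This includes values whose diffusion would destroy feasibility immediately.

**Proposition 4.3.** Let $w=(y,v)$ be a test variation. Then, a.e. on $I_w$,

$$\rho(t)\cdot(y(t),\upsilon)\le0\qquad\text{whenever }(y(t),\upsilon)\in K(t).$$

**Proof.** By measurable selection, it suffices to prove $\rho\cdot(y,v')\le0$ a.e. on $I_w$ for each progressive $v'$ such that $v'-v$ is bounded and $(y,v')\in K$ a.e. on $I_w$.

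Fix $N$ and a rational $\delta\in(0,1)$. Set

$$f=(1-\delta)(v'-v),\qquad\Xi=V_NY_N^+1_{[0,\tau_N]}.$$

For rational $\sigma\in I_w$ with $\sigma<1$, let $z_\sigma$ solve the state equation on $[\sigma,1]$ with control $\Xi z_\sigma+f$ and $z_\sigma(\sigma)=0$. Theorem 2.2c applies, since $\Xi$ is pathwise square integrable. If $\Psi$ is the fundamental matrix of this closed loop equation, linearity gives

$$z_\sigma(t)=z_s(t)-\Psi(t)\Psi(\sigma)^{-1}z_s(\sigma).$$

Hence, almost surely, for every $t\in I_w$ with $t>s$,

$$\sup_{\sigma\le\tau\le t}|z_\sigma(\tau)|\to0\qquad\text{as }\sigma\uparrow t. \tag{9}$$

Put $\alpha(t)=Y_N^+(t\wedge\tau_N)z_\sigma(t)$. Let $\theta$ be the first time $t\ge\sigma$ at which $t\ge\tau_N$ or $\max_j|\alpha_j(t)|\ge\delta/(2N)$. On $[\sigma,1]$ define

$$
\tilde w(t)=(1-\delta)w(t)+\big(0,f(t)1_{\{t<\theta\}}\big)+\sum_{j=1}^N\Big(\frac\delta{2N}+\alpha_j(t\wedge\theta)\Big)w^j(t).
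$$

We check that $\tilde w$ is a test variation on $I_w\cap[\sigma,1]$.

Before $\theta$, we have $\sum_j\alpha_jw^j=(z_\sigma,\Xi z_\sigma)$. After $\theta$, the coefficients are constant in time and $\mathcal F_\theta$-measurable. So $\tilde w$ solves the state equation. It belongs to $\mathcal Z_\sigma$ because its coefficients are bounded.

The first two terms of $\tilde w$ add up to $(1-\delta)(y,v')$ before $\theta$, and to $(1-\delta)(y,v)$ afterwards. The coefficient of each $w^j$ lies in $[0,\delta/N]$. Since $K(t)$ is convex and contains $0$, we get $\tilde w(t)\in K(t)$ a.e. on $I_w\cap[\sigma,1]$.

Apply (8) to these countably many variations. Take a point $(t,\omega)$ outside the resulting null set, with $t\in I_w$ and $s<t<\tau_N$. By (9), $\theta>t$ when $\sigma<t$ is close enough to $t$. Therefore

$$(1-\delta)\,\rho(t)\cdot(y(t),v'(t))\le\frac\delta N\sum_{j=1}^N|\rho(t)\cdot w^j(t)|.$$

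Let $\delta\to0$, and then $N\to\infty$. □

**Proof of Theorem 3.1.** Choose a countable family $\mathcal C$ of test variations that contains the zero variation on $[0,1]$ and is dense among the test variations on each allowed interval. Enlarge it so that it is stable under rational convex combinations, taken on the intersection of the intervals. The set

$$T(t)=\operatorname{cl}\{y(t):w\in\mathcal C,\ t\in I_w\}$$

is convex and contains $0$. By density, each test variation almost surely satisfies $y(t)\in T(t)$ throughout $I_w$.

Fix $(t,\omega)$ outside a suitable null set. The function

$$\psi(\zeta)=\sup\{\rho(t)\cdot(\zeta,\upsilon):(\zeta,\upsilon)\in K(t)\}$$

is concave and polyhedral, and $\psi(0)=0$ by Proposition 4.3. It is therefore finite and continuous on the projection of $K(t)$, a closed set containing $T(t)$. Proposition 4.3 gives $\psi\le0$ on a dense subset of $T(t)$, hence on $T(t)$.

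Thus $\rho(t)$ is normal at $0$ to $K(t)\cap(T(t)\times\mathbb R^k)$. The polyhedron $K(t)$ meets the relative interior of $T(t)\times\mathbb R^k$, because its projection contains $T(t)$. By Theorem 2.3b there is $r(t)\ge0$ with

$$
r\cdot b=0,\qquad E^Tr=\rho_u,\qquad\gamma_0:=\rho_x-D^Tr\in N_{T(t)}(0). \tag{10}
$$

These are countably many linear conditions on $r$ with progressive coefficients. So $r$ can be chosen progressive.

For each $j$,

$$\rho\cdot w^j=r\cdot(Dy^j+Ev^j)+\gamma_0\cdot y^j .$$

Both terms on the right are nonpositive, and their sum is pathwise integrable. Hence each $\gamma_0\cdot y^j$ is pathwise integrable. Using $Y_N^+$ with $N=N(\omega)$ large, we conclude that $\gamma_0$ and $D^Tr$ are pathwise integrable. Set

$$\Gamma(t)=\pi(0)-\xi_0+\int_0^t\gamma_0\,d\tau+\Sigma(t).$$

Conditions ii and iii follow from (10) and the definition of $\rho$. Condition v follows from (8), (10) and the last assertion of Proposition 4.2. Conditions i, iv and vi were obtained in Propositions 4.1 and 4.2.

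For the converse, define $\eta$, $\ell$, $\mathcal J$ and $U_w$ as above. Let $(\bar x,\bar u)+w$ be admissible. By ii and iii,

$$dU_w=r\cdot(Dy+Ev)\,dt+y\cdot d\Gamma+d(\text{local martingale}).$$

The first two terms are nonpositive by iii and v. Also $U_w(0)\le\xi_0\cdot y(0)$, by v. By vi, the local martingale is bounded below by a martingale, so it is a supermartingale. Hence $\mathbb EU_w(1)\le\xi_0\cdot y(0)$, which by iv means $\mathcal J(w)\ge0$.

Write $\xi=\xi'+\nu$, with $\xi'\in\partial l(\bar e)$ and $\nu\in N_C(\bar e)$. By convexity, the increase in cost is at least $\mathcal J(w)-\nu\cdot e(w)\ge0$. □

**Proof of Theorem 3.2.** *Step 1: a feedback.* Let $(x^\circ,u^\circ)$ be a feasible process, with slack $b^\circ=c-Dx^\circ-Eu^\circ$. Let $\Pi_t$ be the projection onto $X(t)-x^\circ(t)$. Define $\phi(t,\zeta)$ as the point of least norm of

$$\{\upsilon:E\upsilon\le b^\circ(t)-D\Pi_t\zeta\},$$

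and set $\phi=0$ on the null set where $b^\circ\not\ge0$. Then $\phi$ is progressive and $\phi(t,0)=0$. By Theorem 2.3c it is Lipschitz in $\zeta$ with a deterministic constant.

If $y$ solves the state equation with control $\phi(t,y)$, then $(x^\circ+y,u^\circ+\phi(t,y))$ satisfies the mixed constraints as long as $x^\circ+y$ stays in $X$.

*Step 2: SH1 holds.* Use the feedback of $(x^*,u^*)$, and let $y^\zeta$ be the flow given by Theorem 2.2d. It satisfies $y^0=0$.

For each rational $\zeta$ with $x^*(0)+\zeta\in\operatorname{int}X(0)$, follow $x^*+y^\zeta$ until it leaves $\operatorname{int}X$, and continue it by recourse. In the deterministic case, keep only the trajectories that do not leave. This gives countably many feasible processes.

By SH2 and joint continuity, for almost every $\omega$ no exit occurs when $\zeta$ is small enough. Since $\zeta\mapsto y^\zeta(t)$ is a homeomorphism, the states of these processes are dense in a neighborhood of $x^*(t)$, for every $t$. This proves SH1, and Theorem 3.1 applies.

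*Step 3: the direction of $d\Gamma$.* Write $d\Gamma=\gamma\,d|\Gamma|$, with $\gamma$ predictable and bounded. Use now the feedback of $(\bar x,\bar u)$. For dyadic $s<1$ and rational $\zeta$, let $y^{s,\zeta}$ be the solution with value $\zeta$ at time $s$. The Burkholder–Davis–Gundy and Gronwall inequalities give

$$\mathbb E\sup_{s\le t\le s+2^{-i}}|y^{s,\zeta}(t)-\zeta|^4\le\kappa_\zeta4^{-i}$$

for each of the $2^i$ points $s\in2^{-i}\mathbb Z\cap[0,1)$. Summing over $s$ and $i$ shows that, almost surely,

$$\max_s\ \sup_{s\le t\le s+2^{-i}}|y^{s,\zeta}(t)-\zeta|\to0\qquad\text{as }i\to\infty. \tag{11}$$

On the event $\{\bar x(s)+\zeta\in\operatorname{int}X(s)\}$, follow $\bar x+y^{s,\zeta}$ until it leaves $\operatorname{int}X$, and continue it by recourse. Off this event, follow $\bar x$. Subtracting $(\bar x,\bar u)$ gives a test variation. In the deterministic case, use instead $y^{s,\zeta}$ on all allowed intervals on which no exit has occurred. Almost surely, v holds for all these countably many variations at once.

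Let $t>0$ satisfy $\bar x(t)+\zeta\in\operatorname{int}X(t)$. Take the grid point $s$ with $s<t\le s+2^{-i}$. By (11) and the continuity of $\bar x$ and $\hat c_j$, no exit occurs on $[s,t]$ when $i$ is large. So, for $|\Gamma|$-almost every such $t$, condition v gives $\gamma(t)\cdot y^{s,\zeta}(t)\le0$. In the limit, $\gamma(t)\cdot\zeta\le0$. For an atom at $t=0$ the same inequality follows with $s=0$.

The interior of $X(t)$ is nonempty, and $\zeta$ is an arbitrary rational vector. Hence

$$\gamma(t)\in N_{X(t)}(\bar x(t))\qquad|\Gamma|\text{-a.e., almost surely.}$$

*Step 4: the multipliers.* By Carathéodory's theorem, $\gamma(t)=\sum_j\gamma_j(t)\hat d_j$, with $\gamma_j\ge0$ and with only linearly independent active vectors $\hat d_j$ occurring. Take the first suitable index set in a fixed ordering. There are finitely many index sets, and the processes $\hat c_j-\hat d_j\cdot\bar x$ are continuous and adapted. The $\gamma_j$ are therefore predictable and bounded. The measures $d\mu_j=\gamma_j\,d|\Gamma|$ satisfy (2).

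Apply the same reduction to the active rows of $[D\ E]$. It replaces $r$ by a nonnegative progressive multiplier with $r\cdot b=0$ and the same values of $D^Tr$ and $E^Tr$. The new multiplier is bounded by a constant multiple of $|D^Tr|+|E^Tr|$, so it is pathwise integrable.

Finally, let $C=\{x^*(0)\}\times\mathbb R^n$, and suppose that $\lambda=0$. Then $\xi_1=0$, and (3) reduces to $\xi_0\cdot y(0)\ge0$ on $\mathcal K$. By Step 2, every small rational vector occurs as $y(0)$. Hence $\xi_0=0$, which contradicts i. □

## 5. REFERENCES

Becerril, J. A. and K. L. Cortez (2026). Nondegeneracy conditions for control problems with nonregular mixed constraints. arXiv:2608.13834.

Becerril, J. A. and M. d. R. de Pinho (2021). Optimal control with nonregular mixed constraints: an optimization approach. *SIAM J. Control Optim.* **59**.

Becerril, J. A. and C. Hermosilla (2022). Optimality conditions for linear-convex optimal control problems with mixed constraints. *J. Optim. Theory Appl.* **194**.

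Bismut, J.-M. (1973). Conjugate convex functions in optimal stochastic control. *J. Math. Anal. Appl.* **44**, 384–404.

Bo, L., J. Wang and X. Yu (2024). Extended mean-field control under constraints: the generalized Fritz-John conditions and Lagrangian method. Preprint.

de Pinho, M. d. R., M. M. A. Ferreira and F. A. C. C. Fontes (n.d.). Optimal control problems with nonregular mixed constraints.

Dmitruk, A. V. and N. P. Osmolovskii (2022). Local minimum principle for an optimal control problem with a nonregular mixed constraint. arXiv:2202.01707.

El Karoui, N. and M. Jeanblanc-Picqué (1998). Optimization of consumption with labor income. *Finance Stoch.* **2**, 409–440.

Föllmer, H. and D. Kramkov (1997). Optional decompositions under constraints. *Probab. Theory Related Fields* **109**, 1–25.

Frankowska, H., H. Zhang and X. Zhang (2019). Necessary optimality conditions for local minimizers of stochastic optimal control problems with state constraints. *Trans. Amer. Math. Soc.* **372**.

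Jacod, J. and A. N. Shiryaev (2003). *Limit Theorems for Stochastic Processes*. 2nd ed. Springer, Berlin.

Komlós, J. (1967). A generalization of a problem of Steinhaus. *Acta Math. Acad. Sci. Hungar.* **18**, 217–229.

Kramkov, D. and W. Schachermayer (1999). The asymptotic elasticity of utility functions and optimal investment in incomplete markets. *Ann. Appl. Probab.* **9**, 904–950.

Kunita, H. (1990). *Stochastic Flows and Stochastic Differential Equations*. Cambridge University Press.

Protter, P. (2005). *Stochastic Integration and Differential Equations*. 2nd ed. Springer, Berlin.

Revuz, D. and M. Yor (1999). *Continuous Martingales and Brownian Motion*. 3rd ed. Springer, Berlin.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Rockafellar, R. T. (1972). State constraints in convex control problems of Bolza. *SIAM J. Control* **10**, 691–715.

Rockafellar, R. T. and R. J.-B. Wets (1976). Stochastic convex programming: relatively complete recourse and induced feasibility. *SIAM J. Control Optim.* **14**, 574–589.

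Rockafellar, R. T. and R. J.-B. Wets (1978). The optimal recourse problem in discrete time: $L^1$-multipliers for inequality constraints. *SIAM J. Control Optim.* **16**, 16–36.

Rockafellar, R. T. and R. J.-B. Wets (1998). *Variational Analysis*. Springer, Berlin.

Yen, N. D. (1995). Lipschitz continuity of solutions of variational inequalities with a parametric polyhedral constraint. *Math. Oper. Res.* **20**, 695–708.

Zhu, D. and A. J. Heunis (2017). Quadratic minimization with portfolio and intertemporal wealth constraints. *Ann. Finance* **13**.
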